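\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\Lg}{\mathsf{L}}
\newcommand{\op}{\mathsf{o}}
\newcommand{\SEM}{\mathsf{SEM}}
\newcommand{\sem}{\mathsf{sem}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\sz}{\mathsf{sz}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bnd}{n^{\mathcal{S}}_{\Theta}}

\title{A short proof of the size bound for separating formulas\\ in passive learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

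\begin{document}
\maketitle

\begin{abstract}
A search for a formula that separates positive from negative examples can be stopped once a bound on the size of a smallest solution is exceeded. Bordais and Neider proved such a bound for every logic in which formulas take finitely many semantic values on each model, provided that these values are compositional and determine satisfaction. If a finite sample is separable in a fragment of such a logic, then some separating formula of the fragment has no more distinct sub-formulas than there are semantic values on the sample.

This paper gives a complete proof of their theorem in a few lines, with the same bound and in the same generality. We order formulas by length and then alphabetically, and apply a classical observation: if a formula is the first one with its semantic value, then so are its arguments. The proof needs neither a fixed-point construction nor a rewriting process. It also shows that the bound is satisfied by a separating formula whose syntax tree is as small as possible.
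\end{abstract}

\section{Introduction}

In passive learning, one receives finitely many positive and negative models and looks for a \emph{separating} formula, which holds in every positive model and in no negative one. Many learning procedures try larger and larger candidates. To terminate on samples that have no solution, they need to know how large a smallest solution can be.

Bordais, Neider and Roy answered this question for all fragments of $\mathsf{CTL}$ and $\mathsf{ATL}$ \cite[Theorem~2]{BNR24}. Bordais and Neider \cite[Theorem~18]{BN25} then isolated what the answer depends on: on each model, formulas have finitely many semantic values, which are compositional and determine satisfaction. Under these assumptions, they bound the number of distinct sub-formulas of a smallest separating formula by the number of semantic values on the sample. They derive from it bounds for modal logic, for several temporal logics, and for words separating automata.

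The two arguments that we know for this theorem are both in \cite{BN25}. One is an informal pigeonhole argument, which repeatedly replaces a sub-formula by another one of equal value. The other, carried out in full, computes the attainable values by a fixed-point iteration and builds a representative formula for each of them, stage by stage. It is close to the emptiness test for tree automata \cite{TATA}, on which Krogmeier and Madhusudan base their decidability results for learning \cite{KM22,KM23}.

The tool that we use instead is classical. Representatives that are least in the length-lexicographic order are closed under taking prefixes; this is the usual way to obtain Schreier transversals in free groups \cite{LS77}, and it is used in automata learning \cite{OG92}. Its counterpart for terms is that sub-terms of normal forms are normal forms \cite{BaN98}. In program synthesis, exchanging an argument for an equivalent and cheaper one is what justifies pruning by observational equivalence \cite{AGK13,URD13}; see for instance \cite[Section~2.4]{MFL24}. We claim neither the theorem nor this tool. Our point is that the tool proves the theorem directly.

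\textbf{Our contributions.} Section~\ref{sec:def} recalls the formalism of \cite{BN25}. In Section~\ref{sec:main}, we prove the size bound (Theorem~\ref{thm:main}) from the definitions. The only step of the argument that involves the operators is one exchange of an argument at the root of a formula. The same proof shows that the separating formula can also be required to have a smallest syntax tree (Corollary~\ref{cor:tree}). We then compare the proof with the earlier ones.

The fixed-point proof is preferred in \cite{BN25} because it leads to an algorithm. We show that, for fragments with finitely many operators, the short proof does so too (Proposition~\ref{prop:algo}). Section~\ref{sec:use} illustrates the results on modal logic.

\section{Definitions}
\label{sec:def}

\subsection{Abstract logical formalism}

The definitions of this subsection are those of \cite{BN25}, except that we allow all finite arities rather than only $0$, $1$ and $2$.

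\begin{definition}[Syntax and fragments]
A logic $\Lg$ has a finite set $\cT$ of \emph{types}, some of which are called \emph{final}, and a possibly infinite set of \emph{operators}. An operator $\op$ has an arity $k \geq 0$, a type $\tau_\op \in \cT$, and sets $T(\op,1),\ldots,T(\op,k) \subseteq \cT$ of admissible argument types.

Formulas are generated by one rule: if each $\varphi_i$ is a formula whose type lies in $T(\op,i)$, then $\op(\varphi_1,\ldots,\varphi_k)$ is a formula of type $\tau_\op$, with \emph{arguments} $\varphi_1,\ldots,\varphi_k$. A formula is \emph{final} if its type is. A \emph{fragment} of $\Lg$ is obtained by keeping a subset of the operators.
\end{definition}

\begin{definition}[Formula size]
The set of sub-formulas of $\varphi = \op(\varphi_1,\ldots,\varphi_k)$ is $\Sub(\varphi) := \{\varphi\} \cup \bigcup_{i} \Sub(\varphi_i)$. The \emph{size} of $\varphi$ is $\sz(\varphi) := |\Sub(\varphi)|$.
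\end{definition}

\begin{definition}[Models and separating formulas]
An \emph{$\Lg$-model} is a structure $M$ for which $M \models \varphi$ is either true or false, for each final formula $\varphi$. Given a class $\cC$ of $\Lg$-models, a \emph{$\cC$-sample} is a pair $\cS = (\mathcal{P},\mathcal{N})$ of finite subsets of $\cC$; we write $M \in \cS$ for $M \in \mathcal{P} \cup \mathcal{N}$. A final formula is \emph{$\cS$-separating} if it holds in every model of $\mathcal{P}$ and in no model of $\mathcal{N}$. The sample is \emph{$\Lg'$-separable} if the fragment $\Lg'$ has such a formula.
\end{definition}

\subsection{Ordering formulas}

We identify a formula with its prefix notation, so that $\op(\varphi_1,\ldots,\varphi_k)$ is the word $\op\,\varphi_1 \cdots \varphi_k$, whose letters are operators. As arities are fixed, this notation is unambiguous. The \emph{length} of a formula is the length of this word, that is, the number of nodes of its syntax tree.

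\begin{example}
The modal formula $p \wedge [a]\,p$ is the word ${\wedge}\;p\;[a]\;p$. It has length four and size three.
\end{example}

Words over a finite ordered alphabet are totally ordered by the \emph{shortlex order} $<$: shorter words come first, and words of equal length are compared alphabetically. Each word has finitely many predecessors, so every non-empty set of words has a least element. Moreover, for all words $u,v,v',w$,
\begin{equation}
\label{eq:mono}
v' < v \implies u\,v'\,w < u\,v\,w .
\end{equation}
Indeed, either $uv'w$ is shorter than $uvw$, or they have equal length and first differ where $v'$ and $v$ first differ.

\section{Main results}
\label{sec:main}

\subsection{Assumptions on the semantics}

The next definition collects the hypotheses of \cite[Definitions~11, 13, 15 and~17]{BN25}.

\begin{definition}[Semantic values]
\label{def:pair}
Let $\cC$ be a class of $\Lg$-models. An \emph{$(\Lg,\cC)$-pair} $\Theta$ provides, for each $M \in \cC$, finite sets $\SEM_M(\tau)$ for $\tau \in \cT$, and a function $\sem_M$ sending each formula of type $\tau$ to an element of $\SEM_M(\tau)$. Two conditions are required.
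\begin{enumerate}
\item[(a)] \emph{Capturing the semantics.} If $\varphi,\psi$ are final formulas of the same type and $\sem_M(\varphi) = \sem_M(\psi)$, then $M \models \varphi$ if and only if $M \models \psi$.
\item[(b)] \emph{Inductive property.} For each operator $\op$ of arity $k \geq 1$, there is a function $\sem_M^\op$ such that, for every formula $\op(\varphi_1,\ldots,\varphi_k)$,
\[
\sem_M(\op(\varphi_1,\ldots,\varphi_k)) = \sem_M^\op(\sem_M(\varphi_1),\ldots,\sem_M(\varphi_k)).
\]
\end{enumerate}
Given a $\cC$-sample $\cS$, the \emph{value} of a formula $\varphi$ of type $\tau$ is $\val(\varphi) := (\tau,(\sem_M(\varphi))_{M \in \cS})$. The number of values is thus at most
\[
\bnd := \sum_{\tau \in \cT}\ \prod_{M \in \cS} |\SEM_M(\tau)|.
\]
\end{definition}

In \cite{BN25}, the sets $\SEM_M(\tau)$ for different types are also assumed to be disjoint. We do not need this, since the type is part of the value.

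\subsection{Main theorem and proof}

\begin{theorem}[{\cite[Theorem~18]{BN25}}]
\label{thm:main}
Let $\Lg$ be a logic, $\Lg'$ a fragment of $\Lg$, $\cC$ a class of $\Lg$-models, and $\Theta$ an $(\Lg,\cC)$-pair. A $\cC$-sample $\cS$ is $\Lg'$-separable if and only if some $\Lg'$-formula of size at most $\bnd$ is $\cS$-separating.
\end{theorem}

\begin{proof}
The ``if'' direction is trivial. Let $\varphi_0$ be an $\cS$-separating $\Lg'$-formula. We consider only the formulas built from the finitely many operators of $\varphi_0$, in shortlex order. Call such a formula \emph{canonical} if it is the least one with its value. There are at most $\bnd$ canonical formulas.

\emph{The arguments of a canonical formula are canonical.} Otherwise, in some canonical formula $\op(\varphi_1,\ldots,\varphi_k)$, we could exchange an argument $\varphi_i$ for an earlier formula with the same value, and in particular the same type. The result would be a well-typed formula, with unchanged value by (b), and earlier by \eqref{eq:mono}. This is a contradiction.

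Hence all sub-formulas of a canonical formula are canonical, and its size is at most $\bnd$. By (a), the canonical formula with the value of $\varphi_0$ is $\cS$-separating.
\end{proof}

The proof gives slightly more than the statement.

\begin{corollary}
\label{cor:tree}
Under the assumptions of Theorem~\ref{thm:main}, for every final $\Lg'$-formula $\varphi_0$, there is a final $\Lg'$-formula of size at most $\bnd$ that is no longer than $\varphi_0$ and holds in the same models of $\cS$. In particular, if $\cS$ is $\Lg'$-separable, then one of the $\cS$-separating $\Lg'$-formulas of minimal length has size at most $\bnd$.
\end{corollary}

\begin{proof}
The bound on the size of canonical formulas did not use that $\varphi_0$ is separating. The canonical formula with the value of $\varphi_0$ does not come after $\varphi_0$, so it is no longer, and it holds in the same models of $\cS$ by (a). For the second claim, start from a separating $\varphi_0$ of minimal length.
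\end{proof}

The first claim contains the extension of the theorem given in \cite[Appendix~B]{BN25}, where separation is replaced by any requirement on the set of models of $\cS$ that satisfy the formula.

\begin{remark}
The alphabetical tie-break is needed: not every separating formula of minimal length satisfies the bound. Take a single type and a single, positive, model with semantic values $0$ and $1$, where $1$ means satisfaction. Let two constants $p,q$ have semantic value $0$, and let a binary operator $f$ always return $1$. Then $f(p,q)$ is a separating formula of minimal length, but its size is $3$, whereas $\bnd = 2$.
\end{remark}

\textbf{Comparison with the fixed-point proof.} The proof in \cite[Appendix~B]{BN25} has four steps. It defines an increasing sequence of sets of values. It shows by induction on formulas that the sequence reaches every attainable value. It builds, by induction on the stages, representatives whose sub-formulas are again representatives. Finally, it counts them. We keep only the count. Our representatives are defined all at once, and their closure under sub-formulas follows from their minimality.

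\textbf{Comparison with the pigeonhole argument.} The outline in \cite[Section~3.2]{BN25} replaces sub-formulas until no two of them share a value. Two things must be added to make it a proof. The first is a notion of replacement at arbitrary depth, with an induction showing that it preserves types and values. The second is a rule for choosing the replacements, with a termination argument. Some rule is necessary: starting from $\neg\neg p$, one can replace $p$ by $\neg\neg p$ forever. One may, for example, replace all occurrences of one sub-formula by another that does not contain it, and then analyse the sub-formulas of the result to see that the size drops.

Our proof needs neither addition. The exchange takes place directly below the root, where (b) applies as it stands, and it is not iterated. Its effect on the size never has to be examined, because the quantity that we minimise is the position in the shortlex order.

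\subsection{An enumeration algorithm}

Assume that $\Lg'$ has finitely many operators, and define canonical formulas with respect to the shortlex order on all $\Lg'$-formulas. As in the proof above, the arguments of a canonical formula are canonical. Algorithm~\ref{algo} uses this to list the canonical formulas. It is a form of bottom-up enumeration with observational equivalence \cite{AGK13,URD13}, and it selects candidates as in Knuth's generalisation of Dijkstra's algorithm \cite{Knu77}. It is effective as soon as values and satisfaction can be computed.

\begin{algorithm}[ht]
\caption{Search for an $\cS$-separating $\Lg'$-formula of minimal length}
\label{algo}
\begin{algorithmic}[1]
\State $R \gets \emptyset$
\While{some $\Lg'$-formula with all its arguments in $R$ has a value outside $\val(R)$}
\State add the least such formula to $R$
\EndWhile
\State \Return the least $\cS$-separating formula in $R$, or Reject if there is none
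\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:algo}
Under the assumptions of Theorem~\ref{thm:main}, if $\Lg'$ has finitely many operators, then Algorithm~\ref{algo} stops after at most $\bnd$ iterations. If $\cS$ is $\Lg'$-separable, it returns an $\cS$-separating $\Lg'$-formula of minimal length and of size at most $\bnd$. Otherwise, it rejects.
\end{proposition}

\begin{proof}
Suppose that $R$ contains only canonical formulas, as it does initially, and that some $\Lg'$-formula has a value outside $\val(R)$. The least such formula $\varphi$ is canonical. Its arguments come before it, so their values lie in $\val(R)$. Being canonical, these arguments belong to $R$. Thus $\varphi$ is the next formula added.

The loop therefore adds the canonical formulas one at a time, and stops exactly when all of them are in $R$. There are at most $\bnd$ of them, and each has size at most $\bnd$. By (a), the least $\cS$-separating $\Lg'$-formula, if there is one, is canonical, and so it is the one returned.
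\end{proof}

\section{Use case: modal logic}
\label{sec:use}

Since Theorem~\ref{thm:main} has the hypotheses and the bound of \cite{BN25}, all its applications in that paper are unchanged. We restate the one for modal logic \cite[Corollary~20]{BN25}, with the addition provided by Corollary~\ref{cor:tree}.

The logic has one type. Its operators are the propositions, $\neg$, $\wedge$, $\vee$, the modalities $[a]$ (``in all $a$-successors'') and the modalities $\langle a \rangle^{\geq j}$ (``in at least $j$ $a$-successors''). A Kripke structure $K$, with set of states $Q_K$, satisfies a formula if all its initial states do.

\begin{corollary}
Let $\cS$ be a sample of finite Kripke structures with $n$ states in total, and let $\Lg'$ be a fragment of modal logic. If $\cS$ is $\Lg'$-separable, then one of the $\cS$-separating $\Lg'$-formulas of minimal length has size at most $2^n$.
\end{corollary}

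\begin{proof}
Let $\sem_K(\varphi) \subseteq Q_K$ be the set of states where $\varphi$ holds. Condition (a) is met because $K \models \varphi$ exactly when this set contains the initial states. For (b), the Boolean operators act by complement, intersection and union. The modalities $[a]$ and $\langle a \rangle^{\geq j}$ send a set $X$ to the set of states having all, respectively at least $j$, of their $a$-successors in $X$. Corollary~\ref{cor:tree} applies with $\bnd = \prod_{K \in \cS} 2^{|Q_K|} = 2^n$.
\end{proof}

\section{Conclusion and future work}

The size bound of Bordais and Neider follows from one fact: the shortlex-least formulas for the various values are closed under taking sub-formulas. The same fact shows that the bound is compatible with minimal length and, when there are finitely many operators, it justifies an enumeration algorithm.

The argument minimises the length and only bounds the size, so the formula it produces need not have minimal size. It would be interesting to know how far from the minimum this size can be for concrete logics, such as fragments of modal logic or of $\mathsf{LTL}$.

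\end{document}
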